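# How Much Robustness Is Lost When the Task Drifts Slowly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gain scheduling controls a time-varying system by combining controllers designed for frozen operating conditions. Since the early 1990s it has been known that frozen $H_\infty$ performance is recovered as the rate of variation $\rho$ tends to zero. To our knowledge, the order of the unavoidable loss has remained undetermined. This paper determines it for discrete-time linear systems with output feedback. Under the standard rank conditions of $H_\infty$ control, the loss is $O(\rho)$ if the plant depends smoothly on parameters in a box, and $O(\rho^{2/3})$ for Lipschitz dependence on any compact set. If the rank conditions are weakened to boundedness of the frozen Youla parameters, the loss is $O(\rho^{1/2})$. All three exponents are sharp, even against nonlinear controllers that know the future. The upper bounds assume no continuity of the frozen designs, and for nondegenerate state feedback they are attained by a static gain depending only on the current parameter. The scheduled linear-quadratic regulator loses only $O(\rho)$ under Lipschitz dependence, so robustness changes the exponent.

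## 1 Introduction

The task facing a controller rarely stays fixed: dynamics change with operating conditions, and objectives change with the user's priorities. The standard response is *gain scheduling*, in which one designs a controller for each frozen task and combines the designs online (Rugh and Shamma, 2000). Its justification is that frozen guarantees nearly survive when the task drifts slowly (Shamma and Athans, 1991; Zames and Wang, 1991; Wang and Zames, 1991). This leaves a quantitative question. *If every frozen task admits $H_\infty$ gain $\bar\gamma$, and the task moves by at most $\rho$ per step, how far above $\bar\gamma$ must the gain be?*

Our starting point is an idea of Slutzky et al. (2026), who study why safe behavior is hard to generalize across tasks. They compare robust and non-robust control through the Lipschitz constant of the *mapping from a task to its optimal controller*. They bound this constant globally for the Linear-Quadratic Regulator (LQR). By isolating one active scalar mode, they show that it can be far larger for $H_\infty$ control. In their setting the task never changes during a trajectory.

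The same mapping governs drift. If frozen designs and their Lyapunov functions are $\ell$-Lipschitz in the task, scheduling them loses $O(\ell\rho)$. This handles the LQR, but optimal $H_\infty$ designs need not be Lipschitz (Wang and Zames, 1990). Averaging designs over tasks within distance $\tau$ costs $O(\tau)$ and gives $\ell=O(1/\tau)$, for a total loss of $O(\sqrt\rho)$ at best. This is the strongest general rate we can extract from earlier arguments, and we know of no earlier matching bounds.

We show that this accounting overcharges. When neighboring designs disagree, averaging them *gains* performance in proportion to their variance, and this gain absorbs the first-order errors. The sharp worst-case losses are as follows.

| Class of task families | Loss | Upper bound | Lower bound |
|---|---|---|---|
| Regular, smooth on a box | $\rho$ | Theorems 1, 2 | Theorem 3(i) |
| Regular, Lipschitz | $\rho^{2/3}$ | Theorems 1, 2 | Theorem 3(ii) |
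| Bounded Youla parameters, Lipschitz | $\rho^{1/2}$ | Theorem 4 | Theorem 4 |

### 1.1 Paper Organization

Section 2 formulates the problem. Section 3 states the results and sketches their proofs. Sections 4 and 5 cover limitations and earlier work, and Section 6 closes the main text. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for Euclidean, $\ell_2$ and induced operator norms, and $\|x\|_P^2:=x^\top Px$. A matrix is *Schur* if its spectral radius is below one. Constants hidden by $O(\cdot)$ and $\lesssim$ depend only on the task family, never on $\rho$, the path or time.

### 2.2 Robust Control of a Drifting Task

A *task family* consists of a compact set $\Theta\subset\mathbb R^d$ and a plant

$$
x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad z_t=C_1x_t+Eu_t+F_1w_t,\qquad y_t=C_2x_t+F_2w_t,
$$

with $x_0=0$ and all matrices evaluated at the current task $\theta_t\in\Theta$. Throughout, the matrices are Lipschitz in $\theta$. For every $\theta$, the pair $(A,B)$ is stabilizable and $(C_2,A)$ is detectable.

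Let $\gamma(\theta)$ be the infimal $H_\infty$ norm from $w$ to $z$ for the frozen task $\theta$, over internally stabilizing Linear Time-Invariant (LTI) controllers. Set $\bar\gamma:=\sup_\theta\gamma(\theta)$.

A path is *$\rho$-slow* if $\|\theta_{t+1}-\theta_t\|\le\rho$ for all $t$. A controller chooses $u_t$ from $(y_k,\theta_k)_{k\le t}$, and must keep $x$ and $u$ in $\ell_2$ whenever $w\in\ell_2$. The *price of drift* is

$$
\Delta(\rho):=\inf_{\text{controllers}}\ \sup_{\rho\text{-slow paths}}\ \sup_{0\ne w\in\ell_2}\frac{\|z\|}{\|w\|}\;-\;\bar\gamma .
$$

### 2.3 Special Case: Linear-Quadratic State Feedback

A family is *linear-quadratic* if $y_t=x_t$ and $z_t=(Q^{1/2}x_t,R^{1/2}u_t)$, where $Q$, $R$ and $DD^\top$ are positive definite for every task. A *certificate at level $\gamma$* for a task is a pair $(K,P)$ with $P\succ0$ and

$$
\|(A+BK)x+Dw\|_P^2+\|x\|_Q^2+\|Kx\|_R^2\le\|x\|_P^2+\gamma^2\|w\|^2\quad\text{for all }x,w. \tag{1}
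$$

Every task has a certificate at level $\bar\gamma$, and $K$, $P$, $P^{-1}$ are uniformly bounded over all such certificates (Appendix A.1).

## 3 Theoretical Analysis

### 3.1 Regularity and Smoothness

The first condition is the standard exclusion of invariant zeros on the unit circle. Every linear-quadratic family satisfies it.

**Assumption 1 (Regularity).** For all $\theta\in\Theta$ and $|\zeta|=1$,

$$
\begin{pmatrix}A-\zeta I&B\\C_1&E\end{pmatrix}\text{ is injective}\qquad\text{and}\qquad\begin{pmatrix}A-\zeta I&D\\C_2&F_2\end{pmatrix}\text{ is surjective}.
$$

The second condition is optional. It covers the usual affine, polynomial and well-posed rational models.

**Assumption 2 (Smoothness).** $\Theta$ is a box, and the plant matrices have Lipschitz derivatives on it.

We set $\varepsilon:=\rho$ if Assumption 2 holds, and $\varepsilon:=\rho^{2/3}$ otherwise.

### 3.2 Averaging over Tasks

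Our controllers average designs for finitely many anchor tasks. Lemma 1 supplies the weights.

**Lemma 1.** *For every $\tau\in(0,1/4]$ there are anchors $\theta^1,\dots,\theta^N\in\Theta$ and a mapping $\chi:\Theta\to[0,1]^N$ with $\|\chi(\theta)\|=1$ such that, writing $\mathbb E_\theta f_j:=\sum_j\chi_j(\theta)^2f_j$:*

- *(a) $\|\chi(\theta)-\chi(\theta')\|\lesssim\|\theta-\theta'\|/\tau$;*
- *(b) $\mathbb E_\theta\|\theta^j-\theta\|^2\lesssim\tau^2$;*
- *(c) if $\Theta$ is a box, $\|\mathbb E_\theta\theta^j-\theta\|\lesssim\tau^2$.*

*Proof sketch (full proof in Appendix B).* Gaussian weights give (a) and (b). The difficulty is (c) near the boundary, where a truncated kernel has bias of order $\tau$. At distance $\delta\in[2\tau^2,\tau]$ from a face, we place mass of order $\delta^2/\tau^2$ at depth of order $\tau^2/\delta$, and the rest on the face. ∎

### 3.3 Upper Bounds for the Price of Drift

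For state feedback, it suffices to smooth the task-to-controller mapping in the right coordinates.

**Theorem 1.** *Consider a linear-quadratic family. Apply Lemma 1 with $\tau=\rho/\sqrt\varepsilon$, and let $(K_j,P_j)$ be any certificate at level $\bar\gamma$ for $\theta^j$. Define*

$$
K(\theta):=\big(\mathbb E_\theta K_jP_j^{-1}\big)\big(\mathbb E_\theta P_j^{-1}\big)^{-1}.
$$

*For sufficiently small $\rho$, along every $\rho$-slow path, the feedback $u_t=K(\theta_t)x_t$ is exponentially stabilizing and has gain at most $\bar\gamma+O(\varepsilon)$.*

*Proof sketch (full proof in Appendix C).* Write the state as an average of virtual states, one per anchor, and apply (1) to each. If $S$ is the variance of the virtual states and actions, convexity of the cost yields a surplus proportional to $S$. Averaging and drift create errors of order $\varepsilon+\sqrt{\varepsilon S}$. Completing the square leaves $O(\varepsilon)$. ∎

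For output feedback, the frozen closed loops are $T_1^\theta+T_2^\theta YT_3^\theta$, where the *Youla parameter* $Y$ ranges over stable LTI systems (Appendix A.2). We average these parameters instead.

**Theorem 2.** *Under Assumption 1, $\Delta(\rho)\lesssim\rho^{2/3}$ for sufficiently small $\rho$. Under Assumptions 1 and 2, $\Delta(\rho)\lesssim\rho$. Both bounds are achieved by finite-dimensional linear controllers whose matrices depend only on the current task.*

*Proof sketch (full proof in Appendix D).* Run the anchors' Youla parameters in parallel, multiplying the input and output of the $j$-th by $\chi_j(\theta_t)$. The closed loop is a compression of the direct sum of frozen closed loops, up to terms of size $\sqrt\varepsilon$. On any input, either the compression loses enough norm to pay for these terms, or regularity forces them down to size $\varepsilon$. ∎

### 3.4 Matching Lower Bounds and Separation from the LQR

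Theorem 3 shows that both exponents are sharp, and that neither half of Assumption 2 can be dropped from the linear bound.

**Theorem 3.** *There are linear-quadratic families with two states such that, for all $\rho\in(0,1/25]$:*

- *(i) one satisfies Assumption 2 and has $\Delta(\rho)\ge9\rho/10$;*
- *(ii) two others have $\Delta(\rho)\ge\rho^{2/3}/3$. The first is analytic on a compact set, and the second is Lipschitz on a box.*

*Only $Q$ varies along the witnessing paths. The bounds hold even for controllers that know the entire path and disturbance in advance.*

*Proof sketch (full proof in Appendix E).* The state matrix is half a rotation by an angle of about $s$, and the eigenvalues of $Q$ differ by order $s^2$. With the task frozen, the state rotates through cheap and expensive directions. If $Q$ rotates along with the state, the state can stay in the expensive direction. This takes drift of order $s^3$ and raises the gain by order $s^2$. In the rotating frame, the drifting problem is a simultaneously diagonalizable one of the kind solved by Slutzky et al. (2026), and its active mode gives the bound. Part (i) keeps the angle fixed. ∎

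The non-robust problem behaves differently, by the standard Lipschitz argument. Let $J(\theta)$ be the optimal average of $\mathbb E\|z_t\|^2$ for the frozen task under independent standard Gaussian disturbances.

**Proposition 1.** *For every linear-quadratic family and sufficiently small $\rho$, applying the LQR of the current task has average cost at most $\sup_\theta J(\theta)+O(\rho)$ along every $\rho$-slow path.*

The proof is in Appendix E.4. On the families of Theorem 3(ii), a loss of $\delta$ therefore allows drift of order $\delta$ without robustness, but only of order $\delta^{3/2}$ with it.

### 3.5 Beyond Regularity

A family has *bounded Youla parameters* if there is $M<\infty$ such that, for all $\theta$ and $\gamma>\bar\gamma$, some stable $Y$ with $\|Y\|\le M$ satisfies $\|T_1^\theta+T_2^\theta YT_3^\theta\|\le\gamma$. Assumption 1 implies this property (Appendix A.2).

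**Theorem 4.** *A family with bounded Youla parameters has $\Delta(\rho)\lesssim\sqrt\rho$ for sufficiently small $\rho$. There is such a family, with one state and $\Theta=[-1,1]$, for which $\Delta(\rho)\ge\sqrt\rho/64$ for all $\rho\in(0,1]$.*

*Proof sketch (full proof in Appendix F).* The upper bound uses the controller of Theorem 2 without the absorption step. For the lower bound, a zero drifts across the unit circle. This creates an output signal, of duration about $\rho^{-1/2}$, that is orthogonal to everything the control can produce. ∎

## 4 Limitations

First, the exponents are worst-case over each class, and a particular family may do better. Second, the constants in the upper bounds are not optimized. Third, the controllers use a known bound on $\rho$, and the number of anchors is exponential in $d$. Fourth, for smooth families that have bounded Youla parameters but are not regular, we only place the exponent between $1/2$ and $1$. Fifth, we treat discrete time and report no experiments.

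## 5 Related Work

Frozen-time analysis goes back to stability results such as Desoer (1970). Performance guarantees for slow variation were given by Shamma and Athans (1991) and, for peak gain, by Dahleh and Dahleh (1991). The closest work is that of Zames and Wang (1991) and Wang and Zames (1990, 1991). They obtain near-optimal slowly varying designs by replacing optimal $H_\infty$ interpolants with suboptimal ones that are Lipschitz in the data. Rate-dependent Lyapunov and multiplier conditions (Wu et al., 1996; Jönsson and Rantzer, 1996; Xu and Jabbari, 2026) certify a given system at a given rate. Our results concern the order of the optimal loss as the rate vanishes.

Several of our tools are classical. The variables $(P^{-1},KP^{-1})$ are due to Bernussou et al. (1989), and splitting a state into virtual states is familiar from composite Lyapunov functions (Hu and Lin, 2003). Interpolation of controllers and Youla parameters is studied by Stilwell and Rugh (2000) and Hencey (2008). Rotating frames underlie classical counterexamples to frozen-time stability (Markus and Yamabe, 1960).

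For a given operator, with no controller to choose, passing from frozen to global bounds is the subject of the sharp Gårding inequality. The exponent $1$ appears there for twice differentiable coefficients (Lax and Nirenberg, 1966), and $2/3$ for Lipschitz ones (Tataru, 2002). We borrow quadratic partitions of unity from that literature. Those inequalities need a regular frozen symbol, which an optimal closed loop need not have, and Theorems 1 and 2 overcome this obstacle. Our linear bound also places no restriction on second differences of the path.

## 6 Conclusion

The mapping from a task to its optimal robust controller can be much less regular than its LQR counterpart. Under slow drift, this irregularity has no effect on the order of the loss for regular smooth families on a box. For regular Lipschitz families, robustness changes the worst-case loss from $\rho$ to $\rho^{2/3}$. In both cases, averaging arbitrary optimal frozen designs attains the sharp rate.

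## A Theoretical Background

### A.1 Certificates

Fix a task in a linear-quadratic family and $\gamma>\bar\gamma$. Some stabilizing LTI controller, with state $x_c$, achieves norm below $\gamma$. By the bounded real lemma (Zhou et al., 1996), there is a positive definite quadratic form $W$ with

$$
W(x^+,x_c^+)+\|z\|^2\le W(x,x_c)+\gamma^2\|w\|^2
$$

for every closed-loop transition. Put $\|x\|_P^2:=\min_{x_c}W(x,x_c)$. The minimizer is linear in $x$, so the action there has the form $Kx$. Then $(K,P)$ satisfies (1).

Choose $\sigma>0$ with $Q,R,DD^\top\succeq\sigma I$ on $\Theta$. Setting $w=0$ in (1) gives $P\succeq Q+K^\top RK$. Setting $x=0$ gives $D^\top PD\preceq\gamma^2I$, equivalently $P^{1/2}DD^\top P^{1/2}\preceq\gamma^2I$. Hence every certificate satisfies

$$
\sigma(I+K^\top K)\preceq P\preceq(\gamma^2/\sigma)I. \tag{2}
$$

Letting $\gamma\downarrow\bar\gamma$ along a convergent subsequence gives a certificate at level $\bar\gamma$. In particular, $\bar\gamma>0$.

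### A.2 Youla Parameterization

Let $K_0(\theta)$ and $L_0(\theta)$ be the LQR and Kalman gains with identity weights, so that $A+BK_0$ and $A+L_0C_2$ are Schur. These gains are analytic functions of stabilizable and detectable pairs, respectively (Lancaster and Rodman, 1995). By compactness they are Lipschitz in $\theta$, with Lipschitz derivatives under Assumption 2. Use the observer

$$
\nu_t=y_t-C_2\hat x_t,\qquad u_t=K_0\hat x_t+v_t,\qquad\hat x_{t+1}=A\hat x_t+Bu_t-L_0\nu_t,\qquad \hat x_0=0 .
$$

With $\tilde x=x-\hat x$, along any path,

$$
\begin{aligned}
x_{t+1}&=(A+BK_0)x_t-BK_0\tilde x_t+Bv_t+Dw_t,\\
\tilde x_{t+1}&=(A+L_0C_2)\tilde x_t+(D+L_0F_2)w_t,\qquad \nu_t=C_2\tilde x_t+F_2w_t .
\end{aligned}
$$

Thus $z=\mathcal T_1w+\mathcal T_2v$ and $\nu=\mathcal T_3w$ for causal linear operators $\mathcal T_i$. Denote their frozen versions by $T_i^\theta$, with impulse responses $T_i^\theta(k)$. The stabilizing LTI controllers of a frozen task are exactly those given by $v=Y\nu$ with $Y$ stable, causal and rational (Zhou et al., 1996).

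We extend paths by $\theta_t=\theta_0$ for $t<0$ and regard all operators as acting on $\ell_2(\mathbb Z)$. By causality, inputs supported on $t\ge0$ recover the original system.

The state matrix $\hat A(\theta)$ of $(x,\tilde x)$ is Schur. By compactness, there is $k_0$ with $\|\hat A(\theta)^{k_0}\|\le1/4$ for all $\theta$. For small $\rho$, every product of $k_0$ consecutive factors along a $\rho$-slow path then has norm at most $1/2$. So frozen and drifting products both decay exponentially, uniformly. Comparing products one factor at a time introduces only polynomial factors in their length. Hence, for some $a\in(0,1)$:

- **(Y1)** The function $\theta\mapsto T_i^\theta(k)$ has norm and Lipschitz constant $O(a^k)$. Under Assumption 2, so does its derivative.
- **(Y2)** The $(t,t-k)$ block of $\mathcal T_i$ equals $T_i^{\theta_t}(k)+O(\rho a^k)$.

Taking $Y=0$ shows that $\bar\gamma<\infty$.

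Under Assumption 1, the transfer matrix of $T_2^\theta$ is injective on the unit circle. Indeed, a null vector $v$ would give the null vector $(x,K_0x+v)$ of the first matrix in Assumption 1, where $x=(\zeta I-A-BK_0)^{-1}Bv$. Dually, the transfer matrix of $T_3^\theta$ is surjective. Compactness and Plancherel's theorem give $\kappa>0$ with

$$
\|T_2^\theta f\|\ge\kappa\|f\|,\qquad\|(T_3^\theta)^*g\|\ge\kappa\|g\|\qquad\text{for all }\theta,f,g. \tag{3}
$$

Therefore $\|T_1^\theta+T_2^\theta YT_3^\theta\|\le\gamma$ implies $\|Y\|\le(\gamma+\|T_1^\theta\|)/\kappa^2$.

## B Proof of Lemma 1

For each $\theta$ we construct a random point, round it to the nearest point of a finite $\tau^2$-net $\{\theta^j\}\subset\Theta$, and let $\chi_j(\theta)^2$ be the probability of obtaining $\theta^j$. By Cauchy–Schwarz, rounding does not increase the Hellinger distance, that is, the $L^2$ distance between square roots of densities.

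**General $\Theta$.** Use $\theta+\tau g$ with $g$ standard Gaussian. The squared Hellinger distance between the laws for $\theta$ and $\theta'$ is

$$
2-2\exp\big(-\|\theta-\theta'\|^2/(8\tau^2)\big)\le\|\theta-\theta'\|^2/(4\tau^2),
$$

which gives (a). The rounded point lies within $2\tau\|g\|+\tau^2$ of $\theta$, which gives (b).

**The interval $[0,1]$.** Let $\varphi(x)=\sqrt2\cos(\pi x)$ for $|x|\le1/2$ and zero elsewhere. Put $\varphi_{c,r}(x)=r^{-1/2}\varphi((x-c)/r)$. The density $\varphi_{c,r}^2$ has mean $c$ and support $[c-r/2,c+r/2]$. The partial derivatives of $\varphi_{c,r}$ in $c$ and $r$ have $L^2$ norm $O(1/r)$.

For $\theta\in[0,1/2]$ define

$$
\mu_\theta=\begin{cases}\varphi_{\theta,\tau}^2\,dx,&\tau\le\theta\le1/2,\\[2pt] \cos^2(\beta)\,\delta_0+\sin^2(\beta)\,\varphi_{c,c}^2\,dx,&2\tau^2\le\theta\le\tau,\\[2pt] \mu_{2\tau^2},&0\le\theta\le2\tau^2,\end{cases}
$$

where $\beta=\pi\theta/(2\tau)$ and $c=\theta/\sin^2\beta$. Extend to $\theta\ge1/2$ by reflection. The pieces agree at their endpoints.

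In the middle case, $\sin\beta\ge\theta/\tau$, so $c\le\tau^2/\theta\le1/2$ and the support lies in $[0,1]$. The mean is $\theta$, and the second moment is at most

$$
\sin^2(\beta)(3c/2)^2=9\theta c/4\le9\tau^2/4 .
$$

Thus, in all cases, $\mu_\theta$ has mean within $2\tau^2$ of $\theta$ and variance $O(\tau^2)$.

The square root of the density, taken with respect to $\delta_0+dx+\delta_1$, moves at speed $O(1/\tau)$ in the first case and is constant in the third. In the middle case, $|c'/c|=|1-2\beta\cot\beta|/\theta\le1/\theta$. The speed there is at most

$$
|\beta'|+\sin\beta\cdot O(|c'/c|)=O(1/\tau),
$$

since $\sin\beta\le\pi\theta/(2\tau)$. Rounding moves points by at most $\tau^2$, so (a)–(c) follow.

**Boxes.** Rescale and take product measures before rounding. The Hellinger distance between products is at most the sum of the distances between factors. ∎

**Consequences.** Let $\tau=\rho/\sqrt\varepsilon$, so that $\tau=\sqrt\varepsilon$ under Assumption 2 and $\tau=\varepsilon$ otherwise. Let $f$ be an $\ell$-Lipschitz matrix function, with an $\ell$-Lipschitz derivative under Assumption 2. Along a $\rho$-slow path,

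$$
\|\mathbb E_\theta f(\theta^j)-f(\theta)\|\lesssim\ell\varepsilon,\qquad
\mathbb E_\theta\|f(\theta^j)-f(\theta)\|^2\lesssim\ell^2\varepsilon,\qquad
\|\chi(\theta_t)-\chi(\theta_{t-k})\|\lesssim k\sqrt\varepsilon . \tag{4}
$$

Under Assumption 2, the first bound follows from Taylor's theorem, (b) and (c). Otherwise it follows from (b) alone. The other two bounds follow from (b) and (a). Note also that $\rho\le\varepsilon$.

## C Proof of Theorem 1

A subscript $j$ on a plant matrix denotes evaluation at $\theta^j$, and no subscript denotes evaluation at $\theta_t$. Write $\mathbb E_t=\mathbb E_{\theta_t}$ and define

$$
X_t=\mathbb E_tP_j^{-1},\qquad p_t=X_t^{-1}x_t,\qquad x_t^j=P_j^{-1}p_t,\qquad u_t^j=K_jx_t^j .
$$

Then $\mathbb E_tx_t^j=x_t$ and $\mathbb E_tu_t^j=u_t$. Put

$$
V_t=p_t^\top x_t=\mathbb E_t\|x_t^j\|_{P_j}^2,\qquad S_t=\mathbb E_t\big(\|x_t^j-x_t\|^2+\|u_t^j-u_t\|^2\big),\qquad e_t=\|x_t\|+\|w_t\| .
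$$

By (2), the vectors $u_t$, $x_{t+1}$, $p_{t+1}$ and $x_{t+1}^j$ have norm $O(e_t)$.

Let $x_+^j=A_jx_t^j+B_ju_t^j+D_jw_t$. Averaging (1) gives

$$
\mathbb E_t\|x_+^j\|_{P_j}^2+\mathbb E_t\big(\|x_t^j\|_{Q_j}^2+\|u_t^j\|_{R_j}^2\big)\le V_t+\bar\gamma^2\|w_t\|^2. \tag{5}
$$

We bound both terms on the left from below, abbreviating $\delta_t=\varepsilon e_t^2+e_t\sqrt{\varepsilon S_t}$.

**The cost term.** Since $\mathbb E_t(x_t^j-x_t)=0$,

$$
\mathbb E_t\|x_t^j\|_{Q_j}^2=x_t^\top(\mathbb E_tQ_j)x_t+2x_t^\top\mathbb E_t\big[(Q_j-Q)(x_t^j-x_t)\big]+\mathbb E_t\|x_t^j-x_t\|_{Q_j}^2 .
$$

The same identity holds for actions and $R$. By (4) and Cauchy–Schwarz, with $\sigma$ as in Appendix A.1,

$$
\mathbb E_t\big(\|x_t^j\|_{Q_j}^2+\|u_t^j\|_{R_j}^2\big)\ge\|z_t\|^2+\sigma S_t-O(\delta_t). \tag{6}
$$

**The storage term.** Similarly,

$$
\mathbb E_tA_jx_t^j-Ax_t=(\mathbb E_tA_j-A)x_t+\mathbb E_t\big[(A_j-A)(x_t^j-x_t)\big].
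$$

Treating $B$ and $D$ in the same way gives $\|\mathbb E_tx_+^j-x_{t+1}\|\lesssim\varepsilon e_t+\sqrt{\varepsilon S_t}$. Apply the inequality $\|x\|_P^2\ge2p^\top x-p^\top P^{-1}p$ with $p=p_{t+1}$. Since $p^\top x_{t+1}=p^\top X_{t+1}p=V_{t+1}$, we get

$$
\mathbb E_t\|x_+^j\|_{P_j}^2\ge V_{t+1}+p^\top(X_{t+1}-X_t)p-O(\delta_t). \tag{7}
$$

Let $h=\chi(\theta_{t+1})-\chi(\theta_t)$. The $j$-th weight changes by $2\chi_j(\theta_{t+1})h_j-h_j^2$, and these changes sum to zero. Therefore

$$
(X_{t+1}-X_t)p=\sum_j\big(2\chi_j(\theta_{t+1})h_j-h_j^2\big)\big(x_{t+1}^j-x_{t+1}\big).
$$

Cauchy–Schwarz and $\|h\|^2\lesssim\varepsilon$ yield

$$
|p^\top(X_{t+1}-X_t)p|\lesssim e_t\sqrt{\varepsilon S_{t+1}}+\varepsilon e_t^2. \tag{8}
$$

**Absorbing the errors.** Substitute (6)–(8) into (5). For $S\in\{S_t,S_{t+1}\}$, use $O(e_t\sqrt{\varepsilon S})\le\sigma S/2+O(\varepsilon e_t^2)$. Also $e_t^2\lesssim\|z_t\|^2+\|w_t\|^2$. With $W_t:=V_t-\sigma S_t/2$, we obtain, for a constant $c$,

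$$
W_{t+1}+(1-c\varepsilon)\|z_t\|^2\le W_t+(\bar\gamma^2+c\varepsilon)\|w_t\|^2. \tag{9}
$$

By (2), $V_t\ge\sigma\,\mathbb E_t(\|x_t^j\|^2+\|u_t^j\|^2)\ge\sigma(\|x_t\|^2+S_t)$. Hence $\sigma\|x_t\|^2\le W_t\lesssim\|x_t\|^2$.

For $c\varepsilon\le1/2$, inequality (9) with $w=0$ gives exponential stability. Summing (9) from $W_0=0$ bounds the squared gain by $(\bar\gamma^2+c\varepsilon)/(1-c\varepsilon)$. As $\bar\gamma>0$, the gain is at most $\bar\gamma+O(\varepsilon)$. ∎

## D Proof of Theorem 2

### D.1 A Compression Inequality

In Lemma 2, each real Hilbert space carries an orthogonal projection. All are denoted $\Pi$, and $\Pi^\perp=I-\Pi$. Nothing is assumed about how $Y$ interacts with $\Pi$.

**Lemma 2.** *Let $T_1,T_2,T_3,Y$ have norm at most $M$, and let $T=T_1+T_2YT_3$ have norm at most $\gamma$. Suppose that $\|\Pi T_i-T_i\Pi\|\le\eta$ for each $i$, and that $T_2$ and $T_3^*$ are bounded below by $\kappa>0$. Then*

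$$
\|\Pi(T_1+T_2\Pi Y\Pi T_3)\Pi\|\le\gamma+\eta^2\left(\frac{2\gamma}{\kappa^2}+\frac{2(1+M^2)}{\kappa}+M\right).
$$

*Proof.* Take unit vectors $f=\Pi f$ and $g=\Pi g$. Set $m=\langle f,Tg\rangle$, $f'=T_2^*f$ and $g'=T_3g$. Then $\|\Pi^\perp f'\|\le\eta$ and $\|\Pi^\perp g'\|\le\eta$. Expanding $\langle\Pi f',Y\Pi g'\rangle$ with $\Pi=I-\Pi^\perp$ gives

$$
\langle f,(T_1+T_2\Pi Y\Pi T_3)g\rangle\le m+\eta\|\Pi^\perp Yg'\|+\eta\|\Pi^\perp Y^*f'\|+M\eta^2. \tag{10}
$$

Since $\|\Pi Tg\|\ge|m|$, we have $\|\Pi^\perp Tg\|^2\le\gamma^2-m^2\le2\gamma(\gamma-m)$. Using $T_2Yg'=Tg-T_1g$,

$$
\kappa\|\Pi^\perp Yg'\|\le\|T_2\Pi^\perp Yg'\|\le\|\Pi^\perp T_2Yg'\|+\eta M^2\le\sqrt{2\gamma(\gamma-m)}+\eta(1+M^2).
$$

Passing to adjoints gives the same bound for $\kappa\|\Pi^\perp Y^*f'\|$. Insert both bounds into (10) and use

$$
\frac{2\eta}{\kappa}\sqrt{2\gamma(\gamma-m)}\le(\gamma-m)+\frac{2\gamma\eta^2}{\kappa^2}.
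$$

Taking the supremum over $f$ and $g$ proves the claim. ∎

### D.2 The Controller

Apply Lemma 1 with $\tau=\rho/\sqrt\varepsilon$. For each anchor, choose a Youla parameter $Y_j$ whose frozen closed loop has norm at most $\bar\gamma+\rho$. Define

$$
\mathbf T_i=\bigoplus_jT_i^{\theta^j},\qquad\mathbf Y=\bigoplus_jY_j,\qquad(Uf)_t=\chi(\theta_t)\otimes f_t,\qquad\Pi=UU^*.
$$

On each signal space, $U$ is a memoryless isometry and $\Pi$ is an orthogonal projection.

The controller is the observer of Appendix A.2 with $v=U^*\mathbf YU\nu$. It is causal and finite-dimensional, and its matrices depend only on $\theta_t$. The closed loop is a cascade of exponentially stable systems. Its map from $w$ to $z$ is $\mathcal T_1+\mathcal T_2U^*\mathbf YU\mathcal T_3$.

**Lemma 3.** *For each $i$, $\|U^*\mathbf T_iU-\mathcal T_i\|\lesssim\varepsilon$ and $\|\Pi\mathbf T_i-\mathbf T_i\Pi\|\lesssim\sqrt\varepsilon$.*

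*Proof.* A causal operator whose $(t,t-k)$ blocks have norm at most $b_k$ has norm at most $\sum_kb_k$. Drop the index $i$, and write $\chi=\chi(\theta_t)$ and $\chi'=\chi(\theta_{t-k})$.

The $(t,t-k)$ block of $U^*\mathbf TU$ is

$$
\sum_j\chi_j\chi_j'T^{\theta^j}(k)=\tfrac12\mathbb E_{\theta_t}T^{\theta^j}(k)+\tfrac12\mathbb E_{\theta_{t-k}}T^{\theta^j}(k)-\tfrac12\sum_j(\chi_j-\chi_j')^2T^{\theta^j}(k).
$$

By (Y1) and (4), this equals $T^{\theta_t}(k)+O((\varepsilon+k\rho+k^2\varepsilon)a^k)$. Together with (Y2), this proves the first bound.

For the second, let $\Omega=\bigoplus_j\big(T^{\theta^j}(k)-T^{\theta_t}(k)\big)$. The $(t,t-k)$ block of $\Pi\mathbf T-\mathbf T\Pi$ is

$$
(\chi\chi^\top\otimes I)\,\Omega-\Omega\,(\chi'\chi'^\top\otimes I)+(\chi\chi^\top-\chi'\chi'^\top)\otimes T^{\theta_t}(k).
$$

The first term has norm at most $(\mathbb E_{\theta_t}\|T^{\theta^j}(k)-T^{\theta_t}(k)\|^2)^{1/2}\lesssim\sqrt\varepsilon\,a^k$. The second is likewise $O((\sqrt\varepsilon+k\rho)a^k)$, and the third is $O(k\sqrt\varepsilon\,a^k)$. Summing over $k$ completes the proof. ∎

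By Appendix A.2, $\|\mathbf Y\|\lesssim1$. The first bound of Lemma 3 therefore gives

$$
\mathcal T_1+\mathcal T_2U^*\mathbf YU\mathcal T_3=U^*(\mathbf T_1+\mathbf T_2\Pi\mathbf Y\Pi\mathbf T_3)U+O(\varepsilon). \tag{11}
$$

The direct sums inherit (3), and $\|\mathbf T_1+\mathbf T_2\mathbf Y\mathbf T_3\|\le\bar\gamma+\rho$. Lemma 2, with $\eta\lesssim\sqrt\varepsilon$, bounds the norm of (11) by $\bar\gamma+O(\varepsilon)$. This proves Theorem 2. ∎

## E Proofs of Theorem 3 and Proposition 1

Let $r,s\in[0,1/3]$, and let $\lambda\in\mathbb R^2$ satisfy $\|\lambda\|\le rs$. Write $O_s$ for the planar rotation by $\arcsin s$. Consider the task

$$
A=\tfrac12O_s,\quad B=\tfrac12I,\quad D=R=I,\quad Q=\Big(\frac14-\frac{r^2}2\Big)I+\Lambda(\lambda),\quad\Lambda(\lambda)=\begin{pmatrix}\lambda_1&\lambda_2\\\lambda_2&-\lambda_1\end{pmatrix}. \tag{12}
$$

The eigenvalues of $\Lambda(\lambda)$ are $\pm\|\lambda\|$, so $Q\succeq I/12$. Conjugating $\Lambda(\lambda)$ by $O_s$ rotates $\lambda$ through the angle $2\arcsin s$, and so moves it by $2s\|\lambda\|$.

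### E.1 Frozen Tasks

**Lemma 4.** *Every task of the form (12) has a certificate at level $\sqrt{4/5}$.*

*Proof.* On symmetric traceless matrices, the linear map $H\mapsto(O_s^\top HO_s-H)/2$ multiplies norms by $s$. So some such $H$ with $\|H\|\le r$ is mapped to $\Lambda(\lambda)$; take $H=0$ if $s=0$. Put

$$
\alpha=\sqrt{1+\|H\|^2},\qquad Z=(\alpha I+H)/2,\qquad P=I-Z,\qquad G=Z^{-1}PA .
$$

Then $I/3\preceq Z\preceq3I/4$, so $P\succ0$. Since $H^2=\|H\|^2I$, we have $Z^{-1}=2(\alpha I-H)$. Hence

$$
P-A^\top(Z^{-1}-I)A=(5/4-\alpha)I+\Lambda(\lambda)\succeq Q,
$$

using $\alpha\le1+r^2/2$. Completing the square gives, for all $x,v$,

$$
\|Ax+v\|_P^2=\|v\|^2-\|v-Gx\|_Z^2+\|Ax\|_{Z^{-1}-I}^2 .
$$

Take $u=-Gx/2$ and $v=w+u/2$. Then

$$
\|v\|^2+\|u\|^2=\tfrac45\big(\|v-u/2\|^2+\|v/2+u\|^2\big)=\tfrac45\|w\|^2+\tfrac15\|v-Gx\|^2 .
$$

As $Z\succeq I/5$, the last three displays give (1) with $K=-G/2$ and $\gamma^2=4/5$. ∎

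Since $P,Q\succ0$, this feedback is stabilizing. So any family of tasks of the form (12) has $\bar\gamma\le\sqrt{4/5}$.

### E.2 Rotating Tasks

**Lemma 5.** *Fix $0<r\le s\le1/3$ and $\|\lambda_0\|=rs$. Define $\lambda_t$ by $\Lambda(\lambda_t)=O_s^t\Lambda(\lambda_0)O_s^{-t}$, so that $\|\lambda_{t+1}-\lambda_t\|=2rs^2$. Along this path, every controller has gain at least $\sqrt{4/5}+3rs/5$.*

*Proof.* Let $f_0$ be a unit top eigenvector of $\Lambda(\lambda_0)$, and let $f_t=O_s^tf_0$. Then $f_t$ is an eigenvector of $Q$ at time $t$, with eigenvalue

$$
q=1/4-r^2/2+rs\ge(1+2rs)/4 .
$$

Let $w_t=f_{t+1}$ for $t<n$ and zero afterwards, so $\|w\|^2=n$. For any action sequence, put $\xi_t=f_t^\top x_t$ and $b_t=f_{t+1}^\top u_t$. Then $\|z_t\|^2\ge q\xi_t^2+b_t^2$, and $\xi_{t+1}=\xi_t/2+b_t/2+1$ for $t<n$. Summing this recursion and applying Cauchy–Schwarz,

$$
n=\xi_n+\frac12\sum_{t=1}^{n-1}\xi_t-\frac12\sum_{t=0}^{n-1}b_t\le\Big(\frac{n+3}{4q}+\frac n4\Big)^{1/2}\|z\| .
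$$

Letting $n\to\infty$, the squared gain is at least $4q/(1+q)$. This matches the scalar optimal value computed by Slutzky et al. (2026). Finally, since $rs\le1/9$,

$$
\frac{4q}{1+q}\ge\frac45+\frac{32rs}{5(5+2rs)}\ge\frac45+\frac{6rs}5 .
$$

The right side is at most one, and the square root has slope at least $1/2$ on $(0,1]$. The claim follows. ∎

### E.3 The Families

By Lemmas 4 and 5, a family of tasks of the form (12) that contains the rotating path satisfies $\Delta(2rs^2)\ge3rs/5$.

**(i)** Fix $s=1/3$, let $\theta=\lambda\in[-1/15,1/15]^2$, and set $r=3\|\lambda\|\le1/3$. Then $Q$ is a polynomial in $\theta$, so Assumption 2 holds. The path with $\|\lambda_t\|=3\rho/2$ stays in the box and is $\rho$-slow. It has $rs=3\rho/2$, so $\Delta(\rho)\ge9\rho/10$.

**(ii)** Let $\Theta=\{(s,\lambda):0\le s\le1/3,\ \|\lambda\|\le s^2\}$ and set $r=s$. The matrices are analytic in $(s,\lambda)$. The path with $s=(\rho/2)^{1/3}$ is $\rho$-slow, so

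$$
\Delta(\rho)\ge\tfrac35(\rho/2)^{2/3}\ge\rho^{2/3}/3 .
$$

For a family on the box $[0,1/3]\times[-1/9,1/9]^2$, replace $\lambda$ in (12) by its projection onto the disc of radius $s^2$. This projection is jointly Lipschitz in $(s,\lambda)$. It changes neither the set of frozen plants nor the path. ∎

### E.4 Proof of Proposition 1

Let $P(\theta)$ be the stabilizing solution of the LQR Riccati equation. As in Appendix A.2, it is Lipschitz on $\Theta$. Slutzky et al. (2026) give an explicit constant when only $Q$ varies and a stability margin holds. The Riccati equation gives

$$
\mathbb E\|x_{t+1}\|_{P(\theta_t)}^2+\mathbb E\|z_t\|^2=\mathbb E\|x_t\|_{P(\theta_t)}^2+J(\theta_t).
$$

Moreover, $x_t^\top\big(P(\theta_t)-P(\theta_{t-1})\big)x_t\lesssim\rho\|z_t\|^2$. Summing over $t<n$ yields

$$
(1-O(\rho))\sum_{t<n}\mathbb E\|z_t\|^2\le n\sup_\theta J(\theta),
$$

which proves the claim. ∎

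## F Proof of Theorem 4

**Upper bound.** Use the controller of Appendix D.2 with $\tau=\sqrt\rho$ and $\|Y_j\|\le M$. By Lemma 1(a,b), the last two bounds of (4) hold with $\rho$ in place of $\varepsilon$, and the first holds with $\sqrt\rho$ in place of $\varepsilon$. The proof of Lemma 3 does not use Assumption 1, and now bounds both of its quantities by $O(\sqrt\rho)$.

Thus (11) holds with error $O(\sqrt\rho)$. Its two inner projections can be removed at a further cost of $O(\sqrt\rho)$, because $\|\Pi\mathbf T_2\Pi^\perp\|$ and $\|\Pi^\perp\mathbf T_3\Pi\|$ are $O(\sqrt\rho)$. What remains is $U^*(\mathbf T_1+\mathbf T_2\mathbf Y\mathbf T_3)U$, whose norm is at most $\bar\gamma+\rho$.

**Lower bound.** For $\theta\in[-1,1]$, write $\theta^+=\max\{\theta,0\}$ and consider

$$
x_{t+1}=u_t,\qquad z_t=(1+\theta_t^+)w_t+u_t-(1-\theta_t)x_t,\qquad y_t=w_t .
$$

Here $K_0=L_0=0$, so $T_1=1+\theta^+$, $T_2=1-(1-\theta)\zeta^{-1}$ and $T_3=1$.

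Take $Y=0$ for $\theta\le0$ and $Y=-\theta/T_2$ for $\theta>0$. In both cases $Y$ is stable, $\|Y\|\le1$, and the closed loop is identically one. At $\theta=0$, every closed loop equals one at $\zeta=1$. So $\bar\gamma=1$, and the Youla parameters are bounded.

Let $n=\lceil\rho^{-1/2}\rceil$, and use the $\rho$-slow path $\theta_t=(n-\min\{t,2n\})/n^2$. Define the disturbance by $w_n=1$ and $w_{t-1}=(1-\theta_t)w_t$ for all $t\ge1$.

Then $0<w_t\le1$, and $w_t$ decays with ratio $n/(n+1)$ after time $2n$. Hence $\|w\|^2\le3n+1\le4n$. For $t\le n$ we have $w_t\ge1-\sum_{k=1}^n\theta_k\ge1/2$, and so

$$
\sum_t\theta_t^+w_t^2\ge\frac14\sum_{t=0}^n\theta_t\ge\frac18 .
$$

For any $u\in\ell_2$, the contribution of the control telescopes:

$$
\sum_{t=0}^kw_t\big(u_t-(1-\theta_t)x_t\big)=w_ku_k\longrightarrow0 .
$$

Therefore $\langle w,z\rangle\ge\|w\|^2+1/8$. Since $n\le2/\sqrt\rho$,

$$
\frac{\|z\|}{\|w\|}\ge1+\frac1{32n}\ge1+\frac{\sqrt\rho}{64}.
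$$

This proves Theorem 4. ∎
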